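\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\Large\bf The optimal rate of primal-dual splitting with a limited number of preconditioner changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
{\bf Abstract.}\quad
We consider the minimization of $f(x)+h(Ax)$, where $f$ is convex and $h$ is a sum of Lipschitz convex functions of disjoint blocks. Each term is a Euclidean norm or has bounded dimension, and a bound on each block of $Ax$ at a solution is known. We give a primal-dual method with correction step whose error after $N$ extended proximal steps is $O(N^{-2+2^{-J}})$ when its block diagonal preconditioner is changed $J$ times. Thus one change improves $1/N$ to $N^{-3/2}$, and about $\log_2\log_2N$ changes give $N^{-2}$. No smoothness or strong convexity is needed. The normalized constant is independent of $A$ and of the number of blocks, and type-2 proximal errors add only their weighted mean. For the $\ell_1$ norm in high dimension, we prove a matching lower bound for every $J$, valid for randomized methods with arbitrary positive definite preconditioners. If the solution of that problem is bounded only in the normalized $\ell_p$ norm, $p\ge2$, the optimal exponent is $1+\kappa+\dots+\kappa^J$ with $\kappa=(p-2)/(2p-2)$. An application to TV-L$_1$ deblurring is given.
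\\ \ \\
{\bf Key Words.}\quad primal-dual method, extended proximal operator, adaptive preconditioning, acceleration, oracle complexity, image deblurring
\end{minipage}
\end{center}

\section{Introduction}

Let $X$ and $Y$ be Euclidean spaces and let $A:X\to Y$ be linear. We study the saddle point problem
\begin{equation}\label{sp}
\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\ip{Ax}{y}-g(y),\qquad g=h^*,
\end{equation}
and its primal form
\begin{equation}\label{pr}
\min_{x\in X}\ \Phi(x)=f(x)+h(Ax),\qquad h(u)=\sum_{i=1}^m h_i(u_i).
\end{equation}
Here $f$ is proper, lower semicontinuous and convex, and each $h_i$ is convex and Lipschitz. Total variation models, robust regression and exact penalty formulations of linearly constrained programs have this form.

In the alternating direction method of multipliers (ADMM), and in the primal-dual methods with correction step of Xie \cite{Xie} and of Fang, Hu and Chen \cite{FHC}, the main work of an iteration is an extended proximal step
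\begin{equation}\label{xs}
\arg\min_x\ \Big\{f(x)+\ip{Ax}{y}+\tfrac12\|Ax-u\|_R^2\Big\},\qquad R\succ0 .
\end{equation}
Building on \cite{RC}, the paper \cite{FHC} allows inexact steps and proves an $O(1/N)$ ergodic rate for a fixed matrix $R$ with variable scalar step sizes. It leaves acceleration open and suggests strong convexity as a suitable hypothesis. Strong convexity does give $O(1/N^2)$ for related methods \cite{CP}. Without it, the rate $1/N$ is optimal for Euclidean proximal oracles \cite{WS} and for first-order methods \cite{OX}.

Those lower bounds do not address the freedom to choose $R$. Fixed preconditioners are studied in \cite{PC,GB}. Several recent methods adapt a diagonal penalty or a scaling during the run \cite{VGL,PCA,ZGU}, and \cite{PG} discusses when a stored metric should be refreshed. A change of $R$ usually requires a new factorization or a new setup of the inner solver. It is therefore natural to ask how much can be gained in the worst case by changing $R$, and how many changes are needed.

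We answer both questions. Put
\begin{equation}\label{gam}
\kappa=\frac{p-2}{2(p-1)},\qquad \gamma_J=1+\kappa+\dots+\kappa^J\qquad(2\le p\le\infty),
\end{equation}
with $\kappa=1/2$ for $p=\infty$. Let $A=I$ and $h(u)=m^{-1}\sum_i|u_i|$, and suppose that a solution has normalized $\ell_p$ norm at most $\rho$. We show that the best error attainable uniformly in $m$, with $N$ steps \eqref{xs} and at most $J$ changes of $R$, is
\[
\Theta\big(\rho\,N^{-\gamma_J}\big),
\]
with absolute constants (Theorem \ref{th:mm}). The lower bound allows randomization, full matrices and free scalar rescalings of $R$. For $p=\infty$ the rates for $J=0,1,2,\dots$ are
\[
N^{-1},\quad N^{-3/2},\quad N^{-7/4},\quad\dots,\quad N^{-2}.
\]
For $p=2$, the usual Euclidean hypothesis, the rate is $1/N$ for every $J$. The upper bounds extend to any $A$ and to sums of Euclidean norms. For $p=\infty$ they extend to arbitrary Lipschitz convex blocks, with a factor linear in the block dimension (Theorems \ref{th:J} and \ref{th:one}). Throughout, we count steps \eqref{xs}, not products with $A$.

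Our method uses a barrier in the dual step. Barriers have been combined with splitting before. Valkonen \cite{Val} obtains rates for strongly convex problems, and Lin, Ma, Ye and Zhang \cite{LMYZ} follow the central path with ADMM. Xiong and Freund \cite{XF} rescale a primal-dual method by a central path Hessian and obtain bounds that depend on the dimension. For norms, our weights are related to those of iteratively reweighted least squares. That method has a known $O(1/N)$ rate \cite{Beck}, and the accelerated variants \cite{CKMST,EV} reach a relative accuracy in a number of steps that grows like $m^{1/3}$. Our lower bound uses the idea of a chain of hidden random vectors, as in \cite{WS}. Exponents of the form $2-2^{-J}$ and the sufficiency of $\log\log N$ rounds also occur for batched bandits \cite{PRCS}. To our knowledge, the trade-off above is new for splitting methods.

Section \ref{s2} contains the inequalities from which the preconditioner is built. Section \ref{s3} presents the method, its rates and the lower bound. Section \ref{s4} treats TV-L$_1$ deblurring, and Section \ref{s5} concludes.

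\section{Preliminaries}\label{s2}

Let $Y=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$, and let $A_ix$ be the $i$th block of $Ax$. We write $|\cdot|$ for the Euclidean norm on a block and $\|u\|_R^2=\ip{u}{Ru}$. The function $h_i$ is $M_i$-Lipschitz with $M_i>0$, so $|y_i|\le M_i$ on $\dom g$.

Fix centers $b_i\in\mathbb R^{d_i}$ and radii $B_i>0$. We call $i$ a \emph{norm block} if $h_i(u)=M_i|u-b_i|$. Set $\chi_i=1/2$ for norm blocks and $\chi_i=7d_i$ otherwise, and put
\[
\Lambda=\sum_{i=1}^m\chi_iM_iB_i .
\]
We compare our output with any $x\in\dom f$ that satisfies one of the following conditions.
\begin{itemize}
\item[$(H_\infty)$] $|A_ix-b_i|\le B_i$ for all $i$.
\item[$(H_p)$] For $2\le p<\infty$: all blocks are norm blocks, and $\sum_iM_iB_i\,(|A_ix-b_i|/B_i)^p\le\sum_iM_iB_i$.
\end{itemize}

\begin{definition}[cf.\ \cite{RC,FHC}]
A point $x^+$ is a type-2 approximation of \eqref{xs} with precision $\delta\ge0$ if
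\[
-A^T\big(y+R(Ax^+-u)\big)\in\partial_\delta f(x^+),
\]
where $\partial_\delta$ is the $\delta$-subdifferential.
\end{definition}

We assume that the approximations requested below exist. This holds, for example, if $A$ has full column rank or $\dom f$ is bounded.

\begin{definition}
An \emph{anchor} is a triple $\zeta=(c,e,R)$ with $c,e\in Y$ and $R\succ0$. Its energy is
\[
V_\zeta(u,y)=\tfrac12\|u-c\|_R^2+\tfrac12\|y-e\|_{R^{-1}}^2 .
\]
The \emph{mean} of anchors $\zeta_l=(c_l,e_l,R_l)$ with positive weights $\pi_l$, normalized to sum to one, is given by
\[
R=\sum_l\pi_lR_l,\qquad c=R^{-1}\sum_l\pi_lR_lc_l,\qquad e=\sum_l\pi_le_l .
\]
\end{definition}

\begin{lemma}\label{le:mean}
The mean $\zeta$ satisfies $V_\zeta\le\sum_l\pi_lV_{\zeta_l}$.
\end{lemma}
\begin{proof}
The function $\frac12\|v\|_{R^{-1}}^2=\sup_w\{\ip wv-\frac12\|w\|_R^2\}$ is jointly convex in $(v,R)$. Apply this to the pairs $(R_l(u-c_l),R_l)$ and to the pairs $(y-e_l,R_l)$.
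\end{proof}

The standard analysis of ADMM discards the quantity
\begin{equation}\label{D}
D(z,q;u,y)=h(u)+g(y)-\ip qu-\ip zy+\ip zq ,
\end{equation}
which is nonnegative when $q\in\partial h(z)$. We perturb this graph so that $D$ controls the energy of an anchor. The next two lemmas concern one block. We drop the index $i$ and fix $\theta,B>0$. Each lemma defines a family of \emph{central pairs} $(z,q)$ and anchors $\zeta(z,q)$ such that
\begin{equation}\label{key}
\theta V_{\zeta(z,q)}(u,y)\le D(z,q;u,y)+\theta^2\chi MB+T(u)\qquad\text{for all $u$ and all $y\in\dom g$},
\end{equation}
where $T$ vanishes on the ball $|u-b|\le B$.

\begin{lemma}\label{le:norm}
Let $h(u)=M|u-b|$. For $|q|<M$ define
\[
z=b+\frac{\theta^2B\,q}{2(M-|q|)},\qquad \zeta(z,q)=\Big(b,\ q,\ \frac{2(M-|q|)}{\theta B}\,I\Big).
\]
Then \eqref{key} holds with $\chi=1/2$ and $T(u)=(M/B)(|u-b|^2-B^2)_+$. For every $r>0$ and $w$, exactly one central pair satisfies $q+rz=w$.
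\end{lemma}
\begin{proof}
By translation we may take $b=0$. Then $D=M|u|-\ip qu+\ip z{q-y}$ for $|y|\le M$. First,
\[
M|u|-\ip qu\ge(M-|q|)|u|\ge(M-|q|)|u|^2/B-T(u).
\]
Next, the identity
\[
|q|^2-\ip qy+M^2-M|q|=\tfrac12|y-q|^2+\tfrac12(M-|q|)^2+\tfrac12(M^2-|y|^2)
\]
gives
\[
\ip z{q-y}+\frac{\theta^2MB}2\ge\frac{\theta^2B\,|y-q|^2}{4(M-|q|)} .
\]
The sum of these two bounds is \eqref{key}. Finally, $q+rz=w$ means that $q$ is a nonnegative multiple of $w$ whose length $s$ solves
\[
s+\frac{r\theta^2Bs}{2(M-s)}=|w|.
\]
The left side is an increasing bijection from $[0,M)$ onto $[0,\infty)$.
\end{proof}

For general blocks we use \cite[Theorem 4.1]{KLS}. It states that a convex body in $\mathbb R^d$ with centroid $0$ and identity covariance contains the centered ball of radius $\sqrt{(d+2)/d}$ and lies in that of radius $\sqrt{d(d+2)}$. Hence, for any convex body $S$ with centroid $z$, there is a symmetric $E\succ0$ such that
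\begin{equation}\label{kls}
z+E\mathbb B\subset S\subset z+dE\mathbb B,
\end{equation}
where $\mathbb B$ is the unit ball.

\begin{lemma}\label{le:gen}
Let $h$ be convex and $M$-Lipschitz on $\mathbb R^d$. Put $U=b+B\mathbb B$ and $\mu=2\theta^2dMB$. For $q\in\mathbb R^d$ let
\[
S(q)=\Big\{u\in U:\ h(u)-\ip qu\le\min_U(h-\ip q\cdot)+\mu\Big\}.
\]
Let $z=z(q)$ be the centroid of $S(q)$, take $E$ as in \eqref{kls} and $e\in\partial h(z)$, and set $\zeta(z,q)=(z,e,\theta ME^{-1})$. Then \eqref{key} holds with $\chi=7d$ and with $T$ the indicator function of $U$. For every $R\succ0$ and $w$, some central pair satisfies $q+Rz=w$.
\end{lemma}
\begin{proof}
The set $S(q)$ is a convex body. The set on which its defining inequality is an equality lies in its boundary and has measure zero. By dominated convergence, $z(q)$ is continuous. The map $q\mapsto w-Rz(q)$ is therefore continuous and bounded, and Brouwer's theorem gives the last assertion.

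Write $D=D_1(u)+D_2(y)$, where
\[
D_1(u)=h(u)-h(z)-\ip q{u-z},\qquad D_2(y)=h(z)+g(y)-\ip zy .
\]
Let $u_0$ minimize $h-\ip q\cdot$ on $U$. Take $u\in U$, and let $t\ge0$ be the excess of this function at $u$ over its minimum. Since $z\in S(q)$, we have $t\le D_1(u)+\mu$. By convexity, $u'=u_0+\frac{\mu}{t+\mu}(u-u_0)$ belongs to $S(q)$. Also $u-z=(u'-z)+(t/\mu)(u'-u_0)$, so \eqref{kls} gives $|E^{-1}(u-z)|\le d(1+2t/\mu)$. As $|u-z|\le2B$,
\begin{equation}\label{g1}
\tfrac12\theta^2M\|u-z\|_{E^{-1}}^2\le\theta^2MBd\,(1+2t/\mu)=t+\tfrac12\mu\le D_1(u)+\tfrac32\mu .
\end{equation}

For $v\in S(q)$ we have $h(v)-h(z)\le\ip q{v-z}+\mu$. Therefore
\[
D_2(y)\ge\sup_{v\in S(q)}\{\ip y{v-z}-h(v)+h(z)\}\ge|E(y-q)|-\mu .
\]
Since $D_2(e)=0$, this gives $|E(y-e)|\le D_2(y)+2\mu$. As $|y-e|\le2M$,
\begin{equation}\label{g2}
\frac1{2M}\|y-e\|_E^2\le D_2(y)+2\mu .
\end{equation}
Adding \eqref{g1} and \eqref{g2} proves \eqref{key}.
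\end{proof}

Central pairs and their anchors on $Y$ are formed block by block. We use Lemma \ref{le:norm} on norm blocks and Lemma \ref{le:gen} on the others.

\section{Main results}\label{s3}

\subsection{The method and its convergence rate}

The method runs in stages $j=0,\dots,J$. Stage $j$ has a length $n_j\ge1$, a parameter $\theta_j>0$ and a radius factor $t_j>0$. Its central pairs are those for $\theta_j$ and the radii $t_jB_i$.

\bigskip\hrule\smallskip
\noindent{\bf Algorithm 1.} Primal-dual method with correction step and adaptive preconditioner
\smallskip\hrule\smallskip
\noindent{\bf Initialization:} $a_0=1$ and $\zeta_0=\big(b,\,0,\,\mathrm{diag}((M_i/B_i)I)\big)$.

\noindent{\bf Stage $j$:} Write $\zeta_j=(u^0,\bar y^0,R)$. For $k=1,\dots,n_j$:
\begin{enumerate}
\item (Prediction) Find a central pair $(z^k,y^k)$ with $y^k+Rz^k=\bar y^{k-1}+Ru^{k-1}$.
\item (Primal step) Let $x^k$ be a type-2 approximation, with precision $\delta_{j,k}$, of
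\[
\arg\min_x\ \{f(x)+\ip{Ax}{y^k}+\tfrac12\|Ax-u^{k-1}\|_R^2\},
\]
and put $u^k=Ax^k$.
\item (Correction) Set $\bar y^k=y^k+R(u^k-u^{k-1})$.
\end{enumerate}
Let $\zeta_{j+1}$ be the mean of $(u^{n_j},\bar y^{n_j},R)$, with weight $1$, and of the anchors $\zeta(z^k,y^k)$, $1\le k\le n_j$, each with weight $\theta_j$. Set $a_{j+1}=a_j(1+n_j\theta_j)$.

\noindent{\bf Output:} the average $\widehat x$ of all primal iterates, where each iterate of stage $j$ has weight $a_j$.
\smallskip\hrule\bigskip

The matrix $R$ is block diagonal, is a multiple of the identity on each norm block, and changes only between stages. Thus the prediction step splits over the blocks and is solvable by Lemmas \ref{le:norm} and \ref{le:gen}. The correction is explicit, unlike the one in \cite{FHC}. Within a stage, the iteration has the form of ADMM with $\partial h$ replaced by the family of central pairs.

\begin{lemma}\label{le:step}
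Fix $x\in\dom f$, $u=Ax$ and $y\in\dom g$. Within stage $j$, let $V^k$ be the energy of $(u^k,\bar y^k,R)$ at $(u,y)$. Then
\[
L(x^k,y)-\Phi(x)\le V^{k-1}-V^k-D(z^k,y^k;u,y)+\delta_{j,k}.
\]
\end{lemma}
\begin{proof}
Put $\Delta u=u^k-u^{k-1}$ and $\Delta y=\bar y^k-\bar y^{k-1}$. Steps 1 and 3 give $z^k=u^k-R^{-1}\Delta y$ and $y^k=\bar y^k-R\Delta u$. Hence
\begin{align*}
\ip{z^k-u}{y^k-y}-\ip{u^k-u}{\bar y^k-y}
&=-\ip{u^k-u}{R\Delta u}-\ip{R^{-1}\Delta y}{\bar y^k-y}+\ip{\Delta y}{\Delta u}\\
&=V^{k-1}-V^k-\tfrac12\|R\Delta u-\Delta y\|_{R^{-1}}^2 .
\end{align*}
Step 2 gives $f(x^k)-f(x)\le\delta_{j,k}-\ip{\bar y^k}{u^k-u}$. Therefore
\[
L(x^k,y)-\Phi(x)\le\delta_{j,k}-\ip{u^k-u}{\bar y^k-y}-\big(h(u)+g(y)-\ip uy\big).
\]
By \eqref{D}, the last bracket equals $D(z^k,y^k;u,y)-\ip{z^k-u}{y^k-y}$. The claim follows.
\end{proof}

Put $\omega_j=a_jn_j$. Let $\bar\delta$ be the average of the tolerances $\delta_{j,k}$, with the weights that define $\widehat x$. Let $T_j$ be the sum of the block functions $T$ in \eqref{key} at stage $j$.

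\begin{lemma}\label{le:master}
If $x$ satisfies $(H_p)$ for some $p\in[2,\infty]$, then
\begin{equation}\label{master}
\Phi(\widehat x)-\Phi(x)\le\frac{2\Lambda+\sum_j\omega_j\big(\theta_j^2t_j\Lambda+T_j(Ax)\big)}{\sum_j\omega_j}+\bar\delta .
\end{equation}
\end{lemma}
\begin{proof}
All energies below are evaluated at $(Ax,y)$ with $y\in\dom g$. Sum Lemma \ref{le:step} over stage $j$ and apply \eqref{key} to each $D$. Lemma \ref{le:mean} gives
\[
V^{n_j}+\theta_j\sum_kV_{\zeta(z^k,y^k)}\ge(1+n_j\theta_j)V_{\zeta_{j+1}} .
\]
After multiplication by $a_j$ we obtain
\[
a_j\sum_k\big(L(x^k,y)-\Phi(x)\big)\le a_jV_{\zeta_j}-a_{j+1}V_{\zeta_{j+1}}+\omega_j\big(\theta_j^2t_j\Lambda+T_j(Ax)\big)+a_j\sum_k\delta_{j,k}.
\]
By Jensen's inequality, $(H_p)$ implies $\sum_iM_i|A_ix-b_i|^2/B_i\le\sum_iM_iB_i$. Thus $V_{\zeta_0}\le\sum_iM_iB_i\le2\Lambda$. Now sum over $j$, use the convexity of $L(\cdot,y)$, and take the supremum over $y$.
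\end{proof}

\begin{theorem}\label{th:J}
Let $p\in[2,\infty]$, $J\ge0$ and $N\ge2J+2$. Run Algorithm 1 with
\[
n_j=\lceil2^{j-J}N/4\rceil,\qquad \varepsilon_j=2^{j-J}/\omega_j,\qquad \theta_j=\varepsilon_j^{1-\kappa},\qquad t_j=\varepsilon_j^{2\kappa-1}.
\]
The method takes at most $N$ primal steps and changes $R$ at most $J$ times. For every $x$ satisfying $(H_p)$,
\[
\Phi(\widehat x)-\Phi(x)\le2^{11}\Lambda N^{-\gamma_J}+\bar\delta .
\]
\end{theorem}
\begin{proof}
The number of steps is at most $N/2+J+1\le N$. We have $\theta_j^2t_j=\varepsilon_j$. If $p=\infty$, then $t_j=1$ and $T_j(Ax)=0$. If $p<\infty$, then $t_j^{1-p}=\varepsilon_j$, and $(H_p)$ gives
\[
T_j(Ax)\le\sum_i\frac{M_i|A_ix-b_i|^p}{(t_jB_i)^{p-1}}\le2\varepsilon_j\Lambda .
\]
Since $\sum_j\omega_j\varepsilon_j\le2$, the right side of \eqref{master} is at most $8\Lambda/\omega_J+\bar\delta$.

For $j<J$,
\[
\omega_{j+1}\ge n_{j+1}\omega_j\theta_j\ge\frac N2\,2^{(j-J)(2-\kappa)}\omega_j^\kappa .
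\]
Put $\Omega_j=8^{J-j}\omega_j$. Since $2+2\kappa\le3$, this yields $\Omega_{j+1}\ge(N/16)\Omega_j^\kappa$. Also $\Omega_0\ge N/16$. Hence
\[
\omega_J=\Omega_J\ge(N/16)^{\gamma_J}\ge N^{\gamma_J}/256. \qedhere
\]
\end{proof}

\begin{remark}
We have $(2-2/p)-\gamma_J\le2^{-J}$. Thus $J=\lceil\log_2\log_2N\rceil$ changes already give the limiting rate $N^{-2+2/p}$, up to a factor $2$.
\end{remark}

If $R$ may change at every step, there is a version that does not need $N$ in advance and has a small constant.

\begin{theorem}\label{th:one}
Run $N$ stages of Algorithm 1 with $n_j=t_j=1$, $\theta_j=2/(j+2)$ and $\delta_{j,1}\le\delta/(j+1)^2$. For every $x$ satisfying $(H_\infty)$,
\[
\Phi(\widehat x)-\Phi(x)\le\frac{18(\Lambda+\delta)}{N^2}.
\]
\end{theorem}
\begin{proof}
Here $\omega_j=a_j=(j+2)(j+3)/6$. Hence $\omega_j\theta_j^2\le1$ and $\omega_j\delta_{j,1}\le\delta$. Moreover,
\[
\sum_{j<N}\omega_j=\frac{N(N^2+6N+11)}{18}\ge\frac{N^2(N+2)}{18}.
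\]
Insert these bounds in \eqref{master}.
\end{proof}

\subsection{Optimality}

In this subsection $X=Y=\mathbb R^m$ and $A=I$. We use the normalized quantities
\[
\ip uv=\frac1m\sum_iu_iv_i,\qquad \|u\|_p=\Big(\frac1m\sum_i|u_i|^p\Big)^{1/p},\qquad \|u\|=\|u\|_2,
\]
and $\|u\|_\infty=\max_i|u_i|$. The objective is $\Phi(u)=f(u)+\|u\|_1$.

\begin{definition}
An $(N,J)$-method accesses $f$ through $N$ queries $(R_i,z_i)$, where $R_i$ is any symmetric positive definite matrix. A query returns the minimizer of $f(u)+\frac12\|u-z_i\|_{R_i}^2$ and the value of $f$ there. The queries and the output $\widehat u$ are measurable functions of the earlier answers and of a random seed. Query $i\ge2$ is a \emph{change} if $R_i$ is not a scalar multiple of $R_{i-1}$. At most $J$ changes are allowed.
\end{definition}

The method knows $m$, $p$ and $\rho$, and its other computations are unrestricted. Taking $J\ge N-1$ removes the restriction on changes. Define
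\[
\mathcal E_p(N,J,\rho)=\inf_{\text{methods}}\ \sup_{m,f}\ \mathbb E\,[\Phi(\widehat u)-\min\Phi].
\]
The supremum is over all $m$ and all proper lower semicontinuous convex $f$ for which $\Phi$ has a minimizer with $\|u^*\|_p\le\rho$.

\begin{theorem}\label{th:mm}
For all $p\in[2,\infty]$, $N\ge2$, $J\ge0$ and $\rho>0$,
\[
2^{-13}\rho N^{-\gamma_J}\le\mathcal E_p(N,J,\rho)\le2^{12}\rho N^{-\gamma_J}.
\]
\end{theorem}

The lower bound rests on the following lemma. It shows that a quadratic penalty cannot create a correlation between uncorrelated random vectors. Write $W(H,\nu)=(H+\nu I)^{-1}$.

\begin{lemma}\label{le:conc}
Fix $\eta,\Gamma>0$. Let $(\xi_i,\xi'_i)$, $1\le i\le m$, be independent pairs of centered random variables bounded by $\Gamma$. Let $H\succ0$ and $z$ be deterministic. The following quantities tend to zero in probability as $m\to\infty$, uniformly in $H$, $z$ and the distributions:
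\begin{itemize}
\item[(i)] $\sup\{|\ip{W(H,\nu)z}{\xi'}|:\ \nu\ge\eta,\ \|W(H,\nu)z\|\le\Gamma\}$;
\item[(ii)] $\sup\{|\ip{W(\tau H,\nu)\xi}{\xi'}|:\ \tau>0,\ \nu\ge\eta\}$, provided that $\mathbb E\,\xi_i\xi'_i=0$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $w_\nu=W(H,\nu)z$. In an eigenbasis of $H$, each coordinate of $w_\nu$ keeps its sign and decreases in modulus as $\nu$ grows. Hence
\[
\|w_\nu-w_{\nu'}\|^2\le\|w_\nu\|^2-\|w_{\nu'}\|^2\qquad(\nu<\nu').
\]
For any $\varepsilon>0$, the vectors in (i) therefore have an $\varepsilon$-net with at most $1+\Gamma^2/\varepsilon^2$ elements. For each element $w$ of the net, $\mathbb E\ip w{\xi'}^2\le\Gamma^4/m$. Since $\|\xi'\|\le\Gamma$, Chebyshev's inequality proves (i).

(ii) Let $W$ be a deterministic matrix with $0\preceq W\preceq I/\eta$. The variables $\xi_j\xi'_i$ and $\xi_l\xi'_k$ are uncorrelated unless $\{i,j\}=\{k,l\}$. Thus $\ip{W\xi}{\xi'}$ has mean zero and variance at most
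\[
2\Gamma^4m^{-2}\sum_{i,j}W_{ij}^2\le\frac{2\Gamma^4}{\eta^2m}.
\]
The same variance bound holds for $\ip{W\xi}\xi$ and $\ip{W\xi'}{\xi'}$, whose means are at most $\Gamma^2\tr W/m$.

The operator norm of $W(\tau H,\nu)-W(\tau H,\nu')$ is at most $|1/\nu-1/\nu'|$. By a finite net for $1/\nu\in(0,1/\eta]$, it suffices to treat a fixed $\nu$. As $\tau$ runs from $0$ to $\infty$, the matrix $W(\tau H,\nu)$ decreases continuously from $I/\nu$ to $0$. Given an integer $K$, choose matrices $W_0\succeq\dots\succeq W_K$ on this curve, including its endpoints, with $\tr(W_{k-1}-W_k)/m=1/(\nu K)$. If $W_k\preceq W\preceq W_{k-1}$, then
\[
|\ip{W\xi}{\xi'}|\le|\ip{W_k\xi}{\xi'}|+\tfrac12\ip{(W_{k-1}-W_k)\xi}\xi+\tfrac12\ip{(W_{k-1}-W_k)\xi'}{\xi'}.
\]
By the variance bounds, the maximum of the right side over $k$ is at most $\Gamma^2/(\eta K)+o(1)$ in probability. Since $K$ is arbitrary, (ii) follows.
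\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mm}]
For the upper bound take $M_i=1/m$, $B_i=\rho$ and $b_i=0$, so that $\Lambda=\rho/2$. Apply Theorem \ref{th:J} with exact steps and with $J_0=\min\{J,\lfloor N/2\rfloor-1\}$ changes. If $J_0<J$, the loss is at most $N^{2^{-J_0}}\le3$.

For the lower bound, the scaling $f\mapsto cf(\cdot/c)$ allows us to take $\rho=3$. Fix a method and put $n=N+1$. We construct a random $f$ from a chain of hidden vectors, divided into stages of length $n$. An ordinary query will uncover at most one link, and a change at most one stage. Below, $N,J,p$ are fixed, and $o(1)$ denotes a quantity that tends to zero in probability as $m\to\infty$, uniformly in the seed.

\medskip\noindent\emph{Step 1: parameters.}
Define
\[
\sigma_0=1,\qquad \sigma_{j+1}^{2-2/p}=\sigma_j^{1-2/p}/(8n).
\]
By induction, $\sigma_{j+1}^{2-2/p}=(8n)^{-\gamma_j}$. In particular the sequence is nonincreasing. We distinguish two cases.
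\begin{itemize}
\item Case A: $\sigma_J\ge1/(2n)$. Put $J'=J$ and keep $\sigma_0,\dots,\sigma_J$.
\item Case B: $\sigma_J<1/(2n)$. Then $(8n)^{-\gamma_J}\le(2n)^{2/p-1}/(8n)$. Put $J'=0$ and redefine $\sigma_0=1/(4n)$.
\end{itemize}
For $0\le j\le J'$ set
\[
w_j=2^{j-J'-2},\qquad U_j=\sigma_j^{-2/p},\qquad \varphi_j=\frac{U_j\sigma_jw_j}{2n},\qquad c_j=U_j\sigma_j^2w_j .
\]
In Case A we have $c_{j+1}=\varphi_j/2$ and $\varphi_{j+1}=c_{j+1}/(2n\sigma_{j+1})\le c_{j+1}$. Hence
\begin{equation}\label{junc}
\varphi_{j+1}+c_{j+1}\le\varphi_j\qquad(j<J').
\end{equation}
Put $\Delta=\varphi_J=(8n)^{-\gamma_J}$ in Case A, and $\Delta=\varphi_0-c_0=(4n)^{2/p-1}/(16n)$ in Case B. In both cases,
\begin{equation}\label{Del}
1\ge\Delta\ge\tfrac14(8n)^{-\gamma_J}\ge2^{-10}N^{-\gamma_J}.
\end{equation}

\medskip\noindent\emph{Step 2: the random instance.}
There are $G=(J'+1)n$ levels. Stage $j$ consists of the levels $jn+1,\dots,(j+1)n$. Independently, each coordinate receives at most one label. For each level $l$ of stage $j$, the label is $(\alpha,l)$ with probability $\sigma_j^2w_j/n$ and $(\beta,l)$ with probability $w_j/n$. These probabilities sum to less than one. Each coordinate also receives two independent uniform signs $\epsilon,\epsilon'$.

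For $l$ in stage $j$, define vectors in $\mathbb R^m$ coordinatewise by
\[
\alpha_l=U_j\,\epsilon\,\mathbf 1_{(\alpha,l)},\qquad
\beta_l=U_j\sigma_j\,\epsilon\,\mathbf 1_{(\beta,l)},\qquad
Z_j=U_j\,\epsilon'\sum_{l\text{ in stage }j}\mathbf 1_{(\alpha,l)} .
\]
In Case B, set $Z_0=0$ instead. The entries of $\alpha_l$ and $\beta_l$ have equal variances. The vector $Z_j$ marks the coordinates with an $\alpha$-label in stage $j$. Put
\[
P_l=\tfrac12(\alpha_l+\beta_l),\qquad Q_l=\tfrac12(\alpha_l-\beta_l),
\]
except that $Z_j$ is added to $P_l$ when $l$ is the first level of stage $j$. Set $P_{G+1}=0$ and
\[
v(t)=P_1+\sum_{l=1}^Gt_l(Q_l+P_{l+1}),\qquad t\in[0,1]^G .
\]
With $\eta=\Delta/(4(G+2))$, define
\[
\psi(w)=\max_{\|s\|\le2}\Big\{\ip sw-\frac\eta2\|s\|^2\Big\},\qquad
f(u)=\min_{t\in[0,1]^G}\Big\{\eta\sum_lt_l+\psi(u-v(t))\Big\}.
\]
Then $f$ is finite and convex, $\psi(0)=0$, and $\nabla\psi(w)=w/\max\{\eta,\|w\|/2\}$.

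The entries of $v(t)$ have modulus at most $2U_j$ on the $\alpha$-labels of stage $j$, and at most $1/2$ elsewhere. If $p<\infty$, then $\sum_j\sigma_j^2w_jU_j^p=\sum_jw_j<1$. If $p=\infty$, then $U_j=1$. By the law of large numbers, with probability tending to one,
\begin{equation}\label{vb}
\|v(t)\|\le\|v(t)\|_p\le5/2\qquad\text{for all }t .
\end{equation}
The function $\Phi$ is coercive. Let $u^*$ be a minimizer and $t$ an optimal parameter for $f(u^*)$. The vector $s=\nabla\psi(u^*-v(t))$ satisfies $-s\in\partial\|\cdot\|_1(u^*)$, so its entries lie in $[-1,1]$. Hence $\|s\|<2$ and $u^*=v(t)+\eta s$. On the event \eqref{vb} we get $\|u^*\|_p\le3$, so the instance is admissible.

\medskip\noindent\emph{Step 3: conditional independence.}
Let $\F_r$ be generated by the vectors $\alpha_l,\beta_l$ with $l\le r$, and by the $Z_j$ whose stage begins at or before level $r$. The field $\F_0$ is trivial. We need two facts.
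\begin{itemize}
\item[(F1)] Given $\F_r$, the coordinates are independent, and the entries of $P_l$ and $Q_l$ are centered for $l>r$.
\item[(F2)] Let $r<k$. In Case A, assume also that the stage of $k$ begins after level $r$. Let $\xi$ be one of $P_1,Q_1,\dots,Q_{k-1},P_k$, of level greater than $r$. Let $\xi'$ be one of $Q_k,P_{k+1},\dots,P_G,Q_G$. Then $\mathbb E[\xi_i\xi'_i\mid\F_r]=0$ for every coordinate $i$.
\end{itemize}
Fact (F1) holds because $\F_r$ observes each coordinate separately and does not observe the relevant signs.

For (F2), vectors with different labels have disjoint supports. The entrywise product $\xi\xi'$ can therefore contain only a term $Z_j\alpha_l/2$ with $l\ge k$, and the term $(\alpha_k^2-\beta_k^2)/4$. The first is conditionally centered because its sign $\epsilon$ is unobserved. For the second, the labels $(\alpha,k)$ and $(\beta,k)$ produce the same observations in $\F_r$. Their conditional probabilities thus keep the ratio $\sigma_j^2:1$, where $j$ is the stage of $k$. This term is conditionally centered as well.

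\medskip\noindent\emph{Step 4: the last level stays hidden.}
Let $f_k$ be defined like $f$, with the restriction $t_l=0$ for $l\ge k$. It is $\F_k$-measurable. Fix the seed. In Case A, also fix a set $C\subset\{2,\dots,N\}$ with at most $J$ elements.

Put $k_0=0$ and $k_1=1$. For $i\ge2$, put $k_i=k_{i-1}+1$, except that in Case A, for $i\in C$, we let $k_i$ be the first level of the stage after that of $k_{i-1}$. Since $n=N+1$, ordinary increments never leave a stage, and $k_N\le G-1$.

Consider an auxiliary run in which query $i$ is answered for $f_{k_i}$. In Case A, if the method requests a change at an index outside $C$, we substitute the preceding matrix. Query $i$ of this run is $\F_{k_{i-1}}$-measurable, and the output is $\F_{G-1}$-measurable.

The matrix $R_i$ is a scalar multiple of an $\F_r$-measurable matrix, for a deterministic $r\le k_{i-1}$ such that $(r,k_i)$ satisfies the hypothesis of (F2). In Case B take $r=k_{i-1}$. In Case A take $r=k_{i'-1}$, where $i'$ is the largest element of $C\cup\{1\}$ not exceeding $i$.

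Write $k=k_i$, and let $(u,t)$ be a minimizing pair for query $i$ and $f_k$. Put $s=\nabla\psi(u-v(t))$. Then $s+R_i(u-z_i)=0$, and $u-v(t)=\nu s$ for some $\nu\ge\eta$. Hence
\[
s=Wz_i-Wv(t),\qquad W=W(R_i^{-1},\nu).
\]
We claim that
\begin{equation}\label{small}
\ip s{\xi'}=o(1)\qquad\text{for each }\xi'\in\{Q_k,P_{k+1},\dots,P_G,Q_G\}.
\end{equation}
We have $\|Wz_i\|\le2+\|v(t)\|/\eta$, which is bounded by a constant independent of $m$. By (F1), Lemma \ref{le:conc}(i) applies conditionally on $\F_{k_{i-1}}$ and gives $\ip{Wz_i}{\xi'}=o(1)$.

The vector $v(t)$ is a combination of $P_1,Q_1,\dots,Q_{k-1},P_k$ with coefficients in $[0,1]$. Let $\xi$ be one of these vectors. If its level is at most $k_{i-1}$, the same argument gives $\ip{W\xi}{\xi'}=o(1)$. Otherwise this follows from (F1), (F2) and Lemma \ref{le:conc}(ii), applied conditionally on $\F_r$. This proves \eqref{small}.

For $l\ge k$, the derivative of the proximal objective with respect to $t_l$ is $\eta-\ip s{Q_l+P_{l+1}}$. By \eqref{small}, all these derivatives are nonnegative with probability tending to one. The pair $(u,t)$ then satisfies the optimality conditions for the unrestricted problem. So $f$ and $f_k$ give the same answer, including the function value.

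Take a union bound over $i$ and over the finitely many sets $C$. In Case A, the true run has some set $C$ of changes. By induction on $i$, it coincides with the auxiliary run for that set, with probability tending to one. In Case B the same holds for the single auxiliary run. It therefore suffices to bound the error of an $\F_{G-1}$-measurable output $\widehat u$.

\medskip\noindent\emph{Step 5: a dual certificate.}
Define
\[
y'=\sum_j\sgn Z_j+\sum_{l<G}\sgn\beta_l,\qquad y=y'+\frac{P_G}{U_{J'}\sigma_{J'}} .
\]
The entries of $y'$ lie in $[-1,1]$. The squared norm of $y-y'$ tends to $w_{J'}/(2n)$. Thus $\|y\|\le2$ with probability tending to one.

For $l$ in stage $j$, the law of large numbers gives the following limits.
\begin{itemize}
\item $\ip y{Q_l}$ tends to $-\varphi_j$ if $l<G$, and to $0$ if $l=G$.
\item $\ip y{P_l}$ tends to $\varphi_j$, with an extra term $c_j$ if $l$ is the first level of its stage in Case A.
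\end{itemize}
Together with \eqref{junc}, these show that $\ip y{Q_l+P_{l+1}}\le o(1)$ for every $l$. Hence
\[
\min_t\ip y{v(t)}\ge\ip y{\bar v}-o(1),\qquad \bar v:=v(1,\dots,1)=\sum_l\alpha_l+\sum_jZ_j .
\]
In both cases $\|\bar v\|_1\to\sum_jc_j$, where in Case A we use $\mathbb E|\epsilon+\epsilon'|=1$. The product $\ip y{\bar v}$ tends to $\sum_jc_j+\varphi_J$ in Case A and to $\varphi_0$ in Case B. Thus
\begin{equation}\label{gap}
\ip y{\bar v}-\|\bar v\|_1=\Delta+o(1),\qquad\text{while}\qquad\min\Phi\le\Phi(\bar v)\le\eta G+\|\bar v\|_1 .
\end{equation}

If $\|\widehat u\|>5$, then \eqref{vb} and $\psi(w)\ge2\|w\|-2\eta$ give
\[
\Phi(\widehat u)-\min\Phi\ge5/2-(G+2)\eta\ge\Delta .
\]
On the event $\|\widehat u\|\le5$, fact (F1) and Chebyshev's inequality, applied conditionally on $\F_{G-1}$, give $\ip{P_G}{\widehat u}=o(1)$. Using $\psi(w)\ge-\ip yw-2\eta$ and $\ip{y'}{\widehat u}\le\|\widehat u\|_1$, we obtain
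\[
\Phi(\widehat u)\ge\|\widehat u\|_1-\ip y{\widehat u}+\min_t\ip y{v(t)}-2\eta\ge\ip y{\bar v}-2\eta-o(1).
\]
By \eqref{gap}, the error is then at least $\Delta-(G+2)\eta-o(1)=\frac34\Delta-o(1)$.

Thus, with probability tending to one, the instance is admissible and the error is at least $\Delta/2$. Average over the seed. For large $m$, some admissible instance has error at least $\Delta/2$ with probability at least $3/4$. By \eqref{Del}, its expected error is at least $\frac38\Delta\ge2^{-13}\rho N^{-\gamma_J}$.
\end{proof}

\begin{remark}
With $A=I$ and exact primal steps, the method of \cite{FHC} is an $(N,0)$-method, whatever its scalar step sizes. Its worst-case error on the class above is therefore at least of order $\rho/N$, even for $p=\infty$. On this class, the improvement in Theorem \ref{th:J} requires changing the matrix itself.
\end{remark}

\section{Application to image deblurring}\label{s4}

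Consider the TV-L$_1$ model for an image with $P$ pixels,
\[
\min_{x\in[0,1]^P}\ F(x)=\sum_{i=1}^P|(Kx)_i-x^{\rm obs}_i|+\lambda\sum_{i=1}^P|(\nabla x)_i| .
\]
Here $\lambda>0$ and $x^{\rm obs}\in[0,1]^P$. The blur $K$ has nonnegative entries and row sums at most one, and $(\nabla x)_i\in\mathbb R^2$ is the forward difference gradient.

Let $f$ be the indicator of $[0,1]^P$ and let $Ax=(Kx,\nabla x)$. All blocks are norm blocks. We take $(M_i,B_i,b_i)=(1,1,x_i^{\rm obs})$ for the data terms and $(\lambda,\sqrt2,0)$ for the gradient terms. Every feasible image satisfies $(H_\infty)$, and $\Lambda=(1+\sqrt2\lambda)P/2$. With exact steps, Theorem \ref{th:one} gives
\begin{equation}\label{tv}
\frac{F(\widehat x)-\min F}{P}\le\frac{9(1+\sqrt2\lambda)}{N^2}.
\end{equation}
With $J\le N/2-1$ changes of the preconditioner, Theorem \ref{th:J} gives the bound $2^{10}(1+\sqrt2\lambda)N^{-2+2^{-J}}$. Neither bound depends on the resolution or on the conditioning of $K$.

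The prediction step requires one scalar quadratic equation per block. In the version of Theorem \ref{th:one}, write $r_iI$ for the $i$th block of $R$, and let $y,u,\bar y$ be the results of the current stage. With $\ell_i=2(M_i-|y_i|)/B_i$, the next anchor is
\[
r_i^+=\frac{r_i+\ell_i}{1+\theta_j},\qquad c_i^+=\frac{r_iu_i+\ell_ib_i}{r_i+\ell_i},\qquad e_i^+=\frac{\bar y_i+\theta_jy_i}{1+\theta_j}.
\]
The penalty grows on blocks whose dual variable stays well inside its ball, and it decays on blocks whose dual variable approaches the boundary.

The primal step is a weighted least squares problem over a box. One may instead take $f=0$. If $K$ and $\nabla$ have no common null vector, the step is then a single positive definite linear system, and Theorem \ref{th:J} needs only $J+1$ factorizations. The same bounds hold with $\min F$ still taken over $[0,1]^P$, although $\widehat x$ may leave the box.

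\section{Conclusions}\label{s5}

For the $\ell_1$ composite problem with a bounded solution, the optimal dimension-free error after $N$ extended proximal steps and $J$ changes of the preconditioner is of order $N^{-2+2^{-J}}$. Algorithm 1 attains this rate for all block separable Lipschitz terms under $(H_\infty)$, with a constant linear in the dimension of the blocks that are not norms. In particular, it reaches $O(1/N^2)$ without strong convexity. Under an $\ell_p$ bound, the optimal exponent for the $\ell_1$ problem is $\gamma_J$, so the gain disappears at $p=2$.

These results count proximal steps. Nonconstant weights can make a step more expensive, for example by ruling out a Fourier solver, and we report no timings. For blocks that are not norms, we prove that the prediction step is solvable but do not bound its cost. The lower bound uses general convex functions $f$ in high dimension, so it does not show that \eqref{tv} is optimal for deblurring itself. It remains open whether the same rates can be reached without knowing the radii $B_i$.

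\end{document}
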